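\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem*{printed}{Printed statement}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{Truthful Collaboration in Heterogeneous Federated Learning:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
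In federated learning (FL), a client can pull the shared model towards its own data by exaggerating its gradients. The main theorem of Chakarov, Tsoy, Minchev and Konstantinov states that a budget-balanced charge on squared message norms makes honesty nearly optimal in FedSGD and makes best responses nearly honest. We analyze this mechanism with one triangle inequality and one telescoping sum. The analysis includes a term missing from the original proof: a deviation changes the payments of later rounds. We show by example that the theorem is false as printed, so it cannot be proved verbatim. We then prove both of its conclusions, for the amplifying strategies treated in the original proof, in two forms. With the original payment weights they hold under two conditions on the learning rates, neither of which can be dropped, and the incentive bound improves by a factor of $8$. With different weights in the same payment rule they hold for all values of the parameters.
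\end{abstract}

\section{Introduction}

Federated learning \citep{mcmahan} lets several data owners train one model by sending gradients to a server. The server cannot check these gradients, and a client whose data differ from the rest may profit from inflating them.

\citet{ctmk}, henceforth CTMK, propose to charge each client for the amount by which its squared message norm exceeds the average over the other clients. Their main result (Theorem~5.1 there) says that truthful reporting is then an approximate equilibrium, and that best responses are approximately truthful. Its proof weighs the reward gained by a deviation against the extra charge in the same round. However, the deviation also moves all later models, and with heterogeneous data even an honest client's expected payment depends on the model.

In this paper we give a shorter argument that accounts for this effect. We treat any manipulation as an additive perturbation of the honest update and measure it in the $L^2$ norm, without squaring. Every benefit of the perturbation is then at most linear in its size, while its cost is at least quadratic.

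\subsection{Main contributions}

\begin{itemize}[noitemsep]
\item We prove a single inequality (Lemma~\ref{lem:key}) that replaces the six statements of CTMK's Appendix~E. It needs no round-by-round hybrid argument, and it handles scaling, noise and the extended action spaces at once. It gives the estimates of the original proof for all learning rates, with better constants (Proposition~\ref{prop:surcharge}).
\item We show that the printed theorem is false, already for two rounds of deterministic gradient descent in one dimension (Section~\ref{sec:examples}).
\item We derive both conclusions for the actual utility: with the original weights under two conditions that all small non-increasing learning rates satisfy (Theorem~\ref{thm:original}), and with new weights for arbitrary learning rates (Theorem~\ref{thm:all}).
\end{itemize}
No result of CTMK is used in the proofs.

\subsection{Related work}

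\paragraph{Incentives in Collaborative Learning.}
The game, the payment rule and the idea of setting a linear gain against a quadratic charge are taken from CTMK. Earlier, \citet{dorner} used redistributed quadratic penalties against competing clients who add noise, and analyzed SGD through the squared distance between a clean and a corrupted trajectory. \citet{chenwang} study amplification and noise without a server, using payments based on second differences of the agents' iterates. These two papers concern other mechanisms. We know of no other proof of the CTMK theorem and of no earlier counterexample.

\paragraph{Stability of Stochastic Gradient Descent.}
Running SGD twice on shared samples and bounding the distance by the triangle inequality is standard; see the growth recursion of \citet{hardt}. Summing such a recursion against multipliers defined backwards in time is the usual adjoint form of Gr\"onwall's inequality. Our addition is to include the later payments in these multipliers, and to compare a strategy with the one that turns honest at its first large deviation.

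\section{Preliminaries}

\subsection{FL setup and protocol}

\paragraph{Learning setup.}
There are $N\ge2$ clients and a loss $f(\theta;z)$ with $\theta\in\RR^d$. Client $j$ has a distribution $D_j$ and an $m$-strongly-convex objective $F_j(\theta)=\E_{z\sim D_j}f(\theta;z)$. For $z\sim D_j$, the error $e_j(\theta)=\nabla f(\theta;z)-\nabla F_j(\theta)$ has mean zero and $\E\norm{e_j(\theta)}^2\le\sigma^2$. Each $\nabla f(\cdot\,;z)$ is $H$-Lipschitz. (CTMK assume that each $f(\cdot\,;z)$ is smooth, and use the constant $H$ for it in the proof of their Claim~E.1.) Let $\theta^*$ minimize $F=\frac1N\sum_jF_j$. For a random vector $X$ we write $\rms{X}=(\E\norm{X}^2)^{1/2}$.

\paragraph{FL protocol.}
FedSGD starts from a fixed $\theta_1$ and has learning rates $\gamma_1,\dots,\gamma_T>0$. In round $t$, client $j$ draws a fresh sample $z_t^j\sim D_j$, computes $g_t^j=\nabla f(\theta_t;z_t^j)$ and sends a message $m_t^j$. A truthful client sends $g_t^j$. The server sets $\theta_{t+1}=\theta_t-\frac{\gamma_t}{N}\sum_jm_t^j$. We put
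\[
q_t=\sqrt{1-2\gamma_tm+\gamma_t^2H^2},\qquad c_t=2q_t^2,\qquad \mathcal C_t=\prod_{l=t+1}^Tc_l,\qquad G=\sum_{t=1}^T\gamma_t\sqrt{\mathcal C_t}.
\]

\subsection{Heterogeneity assumptions}

We keep the two heterogeneity bounds of CTMK. Among our positive results, they are used only to prove Claim~\ref{claim:K}.

\begin{assumption}[Bounded gradient and variance differences]\label{ass:het}
For all $i,j$ and $\theta$,
\[
\bigl|\norm{\nabla F_i(\theta)}^2-\norm{\nabla F(\theta)}^2\bigr|\le\zeta^2,\qquad
\bigl|\E\norm{e_i(\theta)}^2-\E\norm{e_j(\theta)}^2\bigr|\le\rho^2.
\]
\end{assumption}

\section{Game-theoretic framework}

Fix $\eps>0$ and an arbitrary client $i$. All other clients are truthful.

\paragraph{Action Space.}
In CTMK, client $i$ sends $m_t^i=a_tg_t^i+b_t\xi_t$, where $b_t\ge0$ and $\xi_t$ is independent noise with $\E\xi_t=0$ and $\E\norm{\xi_t}^2=1$. Their model allows $|a_t|\ge1$, but their proof assumes $a_t\ge1$ (Claim~E.3). We assume $a_t\ge1$ too; Example~\ref{ex:sign} shows that one must. Set
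\[
\delta_t=m_t^i-g_t^i,\qquad u_t=\rms{\delta_t}.
\]
We use only that $\delta_t$ is a square-integrable function of the samples of rounds $1,\dots,t$ and of independent private randomness, and that
\begin{equation}\label{eq:outward}
\E\inner{\delta_t}{g_t^i}\ge0.
\end{equation}
We call any such sequence a \emph{strategy}. This also covers CTMK's mixed and history-dependent strategies with $a_t\ge1$, and their directional strategies. For a strategy $s$, let $s^\tau$ follow $s$ before round $\tau$ and be truthful from round $\tau$ on. Thus $s^1$ is truthful. Each class just mentioned is closed under $s\mapsto s^\tau$.

\paragraph{Utility and Reward Functions.}
Given weights $C_t\ge0$, the payment in round $t$ is
\begin{equation}\label{eq:pay}
p_t^i=C_t\Bigl[\norm{m_t^i}^2-\frac1{N-1}\sum_{j\ne i}\norm{m_t^j}^2\Bigr].
\end{equation}
These payments sum to zero over the clients. The expected utility is $U(s)=\E[R_i(\theta_{T+1})-\sum_tp_t^i]$, where the reward $R_i$ is $L$-Lipschitz and $L>0$. Define the \emph{surcharge} $S_t$ and the \emph{baseline} $h_i$ by
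\[
S_t=\E\norm{m_t^i}^2-\E\norm{g_t^i}^2,\qquad
h_i=\phi_i^2-\frac1{N-1}\sum_{j\ne i}\phi_j^2,\qquad
\phi_j(\theta)=\bigl(\E_{z\sim D_j}\norm{\nabla f(\theta;z)}^2\bigr)^{1/2}.
\]
Since the samples are fresh and \eqref{eq:outward} holds,
\begin{equation}\label{eq:split}
\E p_t^i=C_t\bigl(S_t+\E h_i(\theta_t)\bigr),\qquad S_t=u_t^2+2\,\E\inner{\delta_t}{g_t^i}\ge u_t^2.
\end{equation}

\paragraph{Desiderata.}
The mechanism should have two properties.

\begin{definition}[Incentive compatibility]
The protocol is \emph{$\beta$-Bayesian incentive compatible} ($\beta$-BIC) if $U(s)\le U(s^1)+\beta$ for every client and every strategy $s$.
\end{definition}

\begin{definition}[Approximately truthful reporting]\label{def:truthful}
A strategy is \emph{$\eps$-truthful} if $u_t\le\eps$ for all $t$. The protocol \emph{enforces $\eps$-truthfulness} if, for every client and every strategy $s$ that is not $\eps$-truthful, some $s^\tau$ is $\eps$-truthful and has $U(s^\tau)>U(s)$.
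\end{definition}

In that case every best response, in any of the classes above, is $\eps$-truthful. Because $u_t^2=\E\norm{a_tg_t^i-g_t^i}^2+b_t^2$, this implies the second conclusion below.

\begin{printed}[CTMK, Theorem 5.1]
With the weights
\begin{equation}\label{eq:weights}
C_t=\frac{\sqrt{2\mathcal C_t}\,\gamma_tL}{N\eps},
\end{equation}
(1) the protocol is $\sqrt2LG\eps/N$-BIC, and (2) the best response has $\E\norm{a_tg_t^i-g_t^i}^2\le\eps^2$ and $b_t\le\eps$ for all $t$.
\end{printed}

Note that the bound in (1) equals $\eps^2\sum_tC_t$.

\section{Motivating examples}\label{sec:examples}

Three examples show where the printed statement needs to change. Each has $d=1$ and deterministic gradients, and satisfies Assumption~\ref{ass:het}.

\subsection{Example with a Sign Flip}

\begin{example}\label{ex:sign}
Let $T=1$, $f=\theta^2/2$, $R_i(\theta)=L\theta$ and $\theta_1>\eps$. The action $(a_1,b_1)=(-1,0)$ leaves the payment unchanged, whatever $C_1$ is. It raises the reward by $2L\gamma_1\theta_1/N>\sqrt2LG\eps/N$. So no choice of weights gives (1) if $a_t\le-1$ is allowed.
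\end{example}

\subsection{Example with Later Payments}

The main obstacle remains when $a_t\ge1$. A client can pay a little now to move the model to a point where its baseline is lower.

\begin{proposition}\label{prop:counter}
For every $N\ge2$ and $0<\gamma\le4/9$ there is an instance with $T=2$, $\gamma_1=\gamma_2=\gamma$, $m=1/2$ and $H=3/2$ in which both parts of the printed statement fail for all $\eps\le\gamma/(20N)$. This holds with $a_t\ge1$ and for every $L$-Lipschitz reward.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. The step of CTMK that fails is Claim~E.5. It sums the comparisons of Proposition~E.4, each of which involves the payment of one round only, so the changes in $\E h_i(\theta_t)$ at later rounds are never counted.

\subsection{Example with a Cheap Early Round}

Part (2) can fail even for identical clients, where $h_i=0$, if an early weight is much smaller than a later one.

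\begin{example}\label{ex:tail}
Let $N=T=2$, $L=\eps=m=H=1$, $f=\theta^2/2$, $R_i(\theta)=-\theta$, $\theta_1=4$, $\gamma_1=1/2$ and $\gamma_2=1-q$ with $0<q<1$. Then $C_1=q/2$, $C_2=\gamma_2/\sqrt2$, $\theta_2=3-a_1-b_1\xi_1/4$ and
\[
U=-q\,\E\theta_2-\frac q2S_1+\gamma_2\Bigl[\frac{a_2-1}{2}\,\E\theta_2-\frac{(a_2^2-1)\,\E\theta_2^2+b_2^2}{\sqrt2}\Bigr].
\]
The bounds in (2) force $\E\theta_2\ge7/4$. Then $\E\theta_2^2\ge\E\theta_2$, the bracket is at most $0$, and $U<0$. For $a_1=2.9$, $a_2=2$ and $b_1=b_2=0$ the bracket is $0.05-0.03/\sqrt2>0$, so $U>0$ when $q$ is small.
\end{example}

\section{Theoretical results}

We first quantify how much a client can lower its baseline by moving the model, and then state the guarantees.

\subsection{Sensitivity of the baseline}

Let $K\ge0$ be any number such that
\begin{equation}\label{eq:K}
\E h_i(\theta_t^\circ)-\E h_i(X)\le K\rms{X-\theta_t^\circ}
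\end{equation}
for all $i$, all $t\le T$, every trajectory $\theta^\circ$ of an $\eps$-truthful strategy, and every square-integrable $X$. A common Lipschitz constant of the $h_i$ will do, so $K=0$ works for identical clients. The existence of $K$ is not an extra assumption (see Appendix~\ref{app:K}).

\begin{claim}[Bound on the sensitivity]\label{claim:K}
Let $r_1=\norm{\theta_1-\theta^*}$ and $r_{t+1}=q_tr_t+\gamma_t(\sigma+\eps)$. For any $r\ge\max_{t\le T}r_t$, inequality \eqref{eq:K} holds with
\[
K=4H(Hr+\zeta+\sigma)+2H\sqrt{2\zeta^2+\rho^2}.
\]
If all $\gamma_t\le m/H^2$, one can take $r=\max\{r_1,\,2(\sigma+\eps)/m\}$.
\end{claim}

\subsection{Incentive compatibility and approximately truthful reporting}

The next three results are proved in Appendix~\ref{app:main}.

\begin{theorem}[Original weights]\label{thm:original}
Use the weights \eqref{eq:weights}, and suppose that
\begin{equation}\label{eq:A}
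8K\gamma_t\le N\eps\sqrt{c_t}\qquad\text{for }2\le t\le T.\tag{A}
\end{equation}
\begin{enumerate}[nolistsep]
\item The protocol is $\frac18\cdot\frac{\sqrt2LG\eps}{N}$-BIC.
\item It enforces $\eps$-truthfulness, provided also that
\begin{equation}\label{eq:B}
\textstyle\sum_{l>t}C_l\le3C_t\qquad\text{for all }t.\tag{B}
\end{equation}
\end{enumerate}
\end{theorem}

If the weights may be changed, neither condition is needed.

\begin{theorem}[All parameters]\label{thm:all}
For all learning rates and all $\eps,\beta>0$, the payment rule \eqref{eq:pay} with the weights \eqref{eq:new} below is $\beta$-BIC and enforces $\eps$-truthfulness. In particular, $\beta=\sqrt2LG\eps/N$ gives both conclusions of the printed statement.
\end{theorem}

Finally, let $\widetilde U(s)=\E R_i(\theta_{T+1})-\sum_tC_tS_t$ be the utility with the baseline left out. The one-round comparisons of CTMK are differences of $\widetilde U$. The following result recovers those comparisons and their sum, without \eqref{eq:A} or \eqref{eq:B}.

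\begin{proposition}[Surcharges only]\label{prop:surcharge}
With the weights \eqref{eq:weights}, every strategy has $\widetilde U(s)\le\widetilde U(s^1)+\frac18\cdot\frac{\sqrt2LG\eps}{N}$. If $s$ is truthful after round $\tau$, $C_\tau>0$ and $u_\tau>\eps/\sqrt2$, then $\widetilde U(s)<\widetilde U(s^\tau)$.
\end{proposition}

\paragraph{Discussion.}
Suppose the learning rates are non-increasing, and that $H\ge3m$ or $\gamma_1\le1/(18m)$. Since $q_t^2\ge\max\{1-m^2/H^2,\,1-2\gamma_tm\}$, we get $\sqrt{c_t}\ge4/3$. Then $C_{t+1}\le\frac34C_t$, which gives \eqref{eq:B}, and \eqref{eq:A} follows from $\gamma_1\le N\eps/(6K)$. By Claim~\ref{claim:K}, the printed statement with $a_t\ge1$ is therefore true for all non-increasing learning rates below a threshold that does not depend on $T$.

Neither condition can be dropped. Example~\ref{ex:tail} satisfies \eqref{eq:A} with $K=0$. The instance of Proposition~\ref{prop:counter} satisfies \eqref{eq:B}, and it satisfies \eqref{eq:A} once $\eps\ge18\gamma/N$. On that instance, \eqref{eq:A} is thus sharp up to an absolute constant.

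The weights of Theorem~\ref{thm:all} can be much larger than \eqref{eq:weights}, and we make no claim about the size of the resulting payments.

\section{Conclusion}

One linear recursion controls what a client gains from manipulating FedSGD, both through the final model and through later payments. The second effect invalidates the CTMK theorem as printed. For amplifying strategies, the recursion restores its two conclusions, either by restricting the learning rates or by changing the weights.

\appendix

\section*{Summary of supplementary materials}
\begin{itemize}[noitemsep]
\item Appendix~\ref{app:main} gives the main argument.
\item Appendix~\ref{app:K} bounds the constant $K$.
\item Appendix~\ref{app:counter} verifies the counterexample with later payments.
\end{itemize}

\section{Proofs of Theorems~\ref{thm:original} and~\ref{thm:all} and Proposition~\ref{prop:surcharge}}\label{app:main}

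For any weights $C_t\ge0$, define
\[
\lambda_{T+1}=L,\qquad\lambda_t=q_t\lambda_{t+1}+KC_t,\qquad w_t=\frac{\gamma_t\lambda_{t+1}}{N}.
\]
One can read $\lambda_t$ as a bound on what a unit displacement of $\theta_t$ is worth to the client.

\begin{lemma}[Gain from deviating]\label{lem:key}
If a strategy $s$ has $u_t\le\eps$ for all $t<\tau$, then
\begin{equation}\label{eq:key}
U(s)-U(s^\tau)\le\sum_{t=\tau}^T\bigl(w_tu_t-C_tu_t^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi_t(x)=x-\frac{\gamma_t}{N}\sum_j\nabla f(x;z_t^j)$ be the honest update. For fixed $x,y$, expanding the square and using smoothness and strong convexity gives
\begin{equation}\label{eq:contract}
\E\norm{\Phi_t(x)-\Phi_t(y)}^2\le(1+\gamma_t^2H^2)\norm{x-y}^2-2\gamma_t\inner{x-y}{\nabla F(x)-\nabla F(y)}\le q_t^2\norm{x-y}^2.
\end{equation}
Run $s$ and $s^\tau$ on the same randomness. Call their trajectories $\theta$ and $\theta^\circ$, and let $\Delta_t=\rms{\theta_t-\theta_t^\circ}$, so that $\Delta_\tau=0$. For $t\ge\tau$ we have $\theta_{t+1}=\Phi_t(\theta_t)-\gamma_t\delta_t/N$ and $\theta_{t+1}^\circ=\Phi_t(\theta_t^\circ)$, where $\Phi_t$ is independent of $(\theta_t,\theta_t^\circ)$. By \eqref{eq:contract} and the triangle inequality,
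\begin{equation}\label{eq:rec}
\Delta_{t+1}\le q_t\Delta_t+\gamma_tu_t/N.
\end{equation}
Multiplying by $\lambda_{t+1}$ gives $\lambda_{t+1}\Delta_{t+1}-\lambda_t\Delta_t+KC_t\Delta_t\le w_tu_t$, which telescopes to
\[
L\Delta_{T+1}+\sum_{t\ge\tau}KC_t\Delta_t\le\sum_{t\ge\tau}w_tu_t.
\]
The two runs pay the same before round $\tau$, and $s^\tau$ is $\eps$-truthful. So the Lipschitz bound on $R_i$, \eqref{eq:split} and \eqref{eq:K} give
\[
U(s)-U(s^\tau)\le L\Delta_{T+1}+\sum_{t\ge\tau}C_t\bigl(K\Delta_t-u_t^2\bigr).
\]
The last two displays prove \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:original}]
Put $\Lambda_{t+1}=L\sqrt{\mathcal C_t}$, so that $\eps C_t=\sqrt2\gamma_t\Lambda_{t+1}/N$. For $2\le t\le T$ we have $q_t\Lambda_{t+1}=\frac{\sqrt2}{2}\Lambda_t$, and \eqref{eq:A} gives $KC_t\le\frac{\sqrt2}{8}\Lambda_t$. Backward induction from $\lambda_{T+1}=\Lambda_{T+1}$ yields $\lambda_t\le\frac{5\sqrt2}{8}\Lambda_t\le\Lambda_t$ for these $t$. Hence
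\begin{equation}\label{eq:w}
w_T=\eps C_T/\sqrt2,\qquad w_t\le\tfrac58\eps C_t\quad(t<T).
\end{equation}
So term $t$ of \eqref{eq:key} is at most $C_t(\eps u_t/\sqrt2-u_t^2)\le C_t\eps^2/8$. Taking $\tau=1$ proves part~1.

For part~2, let $\tau$ be the first round with $u_\tau>\eps$. Then $s^\tau$ is $\eps$-truthful, and $C_\tau\ge C_T/3>0$ by \eqref{eq:B}. If $\tau=T$, the only term of \eqref{eq:key} is negative. Otherwise, term $\tau$ is less than $-\frac38C_\tau\eps^2$ by \eqref{eq:w}, and the later terms total at most $\frac38C_\tau\eps^2$ by \eqref{eq:B}. In both cases $U(s)<U(s^\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The number $w_t$ depends only on the weights after round $t$. So for $t=T,\dots,1$ we may define
\begin{equation}\label{eq:new}
C_t=\max\Bigl\{\frac{Tw_t^2}{4\beta},\ \frac{2w_t}{\eps},\ \sum_{l>t}C_l\Bigr\}>0.
\end{equation}
Term $t$ of \eqref{eq:key} is at most $w_t^2/(4C_t)\le\min\{\beta/T,\,C_t\eps^2/16\}$. Taking $\tau=1$ shows that the protocol is $\beta$-BIC. If instead $\tau$ is the first round with $u_\tau>\eps$, term $\tau$ is less than $-C_\tau\eps^2/2$ and the later terms total at most $C_\tau\eps^2/16$. So $U(s)<U(s^\tau)$.
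\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:surcharge}]
For $\widetilde U$, the proof of Lemma~\ref{lem:key} does not need \eqref{eq:K}. Thus \eqref{eq:key} holds for $\widetilde U$ with $K=0$ and with no restriction on the rounds before $\tau$. With $K=0$, condition \eqref{eq:A} is automatic, so \eqref{eq:w} holds. Term $t$ is then at most $C_tu_t(\eps/\sqrt2-u_t)\le C_t\eps^2/8$, which gives both assertions.
\end{proof}

\section{Proof of Claim~\ref{claim:K}}\label{app:K}

Let $\kappa=\sqrt{2\zeta^2+\rho^2}$ and $B=Hr+\zeta+\sigma$. Each $\phi_j$ is $H$-Lipschitz by the triangle inequality, and $\phi_j^2=\norm{\nabla F_j}^2+\E\norm{e_j}^2$. Assumption~\ref{ass:het} therefore gives $|h_i|\le\kappa^2$ and $\phi_j(\theta^*)\le\zeta+\sigma$.

Since $\nabla F(\theta^*)=0$, we have $\rms{\Phi_t(\theta^*)-\theta^*}\le\gamma_t\sigma$. By \eqref{eq:contract}, an $\eps$-truthful trajectory satisfies
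\[
\rms{\theta_{t+1}^\circ-\theta^*}\le q_t\rms{\theta_t^\circ-\theta^*}+\gamma_t(\sigma+\eps).
\]
Hence $\rms{\theta_t^\circ-\theta^*}\le r_t$, and $\rms{\phi_j(\theta_t^\circ)}\le B$ for all $j$ and $t\le T$.

Let $y=H\rms{X-\theta_t^\circ}$. The norms $\rms{\phi_j(X)}$ and $\rms{\phi_j(\theta_t^\circ)}$ differ by at most $y$, so their squares differ by at most $y(2B+y)$. Treating $y\le\kappa$ and $y>\kappa$ separately, we get
\[
\E h_i(\theta_t^\circ)-\E h_i(X)\le\min\{4By+2y^2,\ 2\kappa^2\}\le(4B+2\kappa)y,
\]
which is \eqref{eq:K}. Finally, if $\gamma_t\le m/H^2$ then $q_t\le\sqrt{1-\gamma_tm}\le1-\gamma_tm/2$, and induction gives $r_t\le\max\{r_1,2(\sigma+\eps)/m\}$. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\paragraph{The instance.}
Let $\nu=\gamma/N$ and $\theta_1=\nu/4$. Let $\psi$ be the continuous function that is $1$ on $[-1,1]$, is $0$ outside $[-3,3]$, and is linear on the two remaining intervals. Put
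\[
f(\theta;z)=\frac{\theta^2}{2}-z\int_0^\theta\psi(x)\,dx.
\]
Client $i$ always draws $z=0$ and the others always draw $z=1$. The gradients $\theta$ and $\theta-\psi(\theta)$ have slopes in $[1/2,3/2]$. They agree for $|\theta|\ge3$ and lie in $[-3,3]$ otherwise. So all assumptions hold with $m=1/2$, $H=3/2$, $\zeta=3$ and $\sigma=\rho=0$.

Since $q_2^2=1-\gamma+\frac94\gamma^2\in[\frac89,1]$, the weights \eqref{eq:weights} satisfy
\[
C_2=\sqrt2L\nu/\eps,\qquad\tfrac43C_2\le C_1\le\tfrac32C_2.
\]
The baseline $h_i=2\theta\psi-\psi^2$ equals $2\theta-1$ on $[-1,1]$ and vanishes outside $[-3,3]$. Its derivative is $(9-5\theta)/2$ on $(1,3)$ and $3(1+\theta)/2$ on $(-3,-1)$, so it is $3$-Lipschitz. For $j\ne i$ we have $h_j=-h_i/(N-1)$. Thus we may take $K=3$. Condition \eqref{eq:B} always holds, and \eqref{eq:A} holds for $\eps\ge18\nu$. From now on, let $\eps\le\nu/20$.

\paragraph{Failure of part (1).}
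Truthful play gives $\theta_2=(1-\gamma)\theta_1+\gamma(N-1)/N\in[0,1]$. Let client $i$ play $a_1=3$ and be truthful otherwise. This lowers $\theta_2$ by $\nu^2/2$ and keeps it in $[-1,1]$. It has three effects:
\begin{itemize}[noitemsep]
\item the first payment rises by $8\theta_1^2C_1\le\frac34C_2\nu^2$;
\item the second payment falls by $C_2\nu^2$;
\item the reward falls by at most $Lq_2\nu^2/2\le C_2\nu\eps/2$.
\end{itemize}
The gain is at least $C_2(\nu^2/4-\nu\eps/2)\ge4.5\,C_2\nu\eps\ge90\,C_2\eps^2$. The printed bound is $(C_1+C_2)\eps^2\le2.5\,C_2\eps^2$.

\paragraph{Failure of part (2).}
A strategy that obeys the bounds in (2) has $u_1,u_2\le\sqrt2\eps$. Comparing it with truthful play, \eqref{eq:rec} gives $\Delta_2\le\sqrt2\nu\eps$ and $\Delta_3\le2\sqrt2\nu\eps$. Its surcharges are nonnegative, so its gain is at most
\[
3C_2\Delta_2+L\Delta_3\le C_2\bigl(3\sqrt2\,\nu\eps+2\eps^2\bigr)<4.4\,C_2\nu\eps.
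\]
This is less than the gain from $a_1=3$, so no such strategy is a best response. Best responses do exist, for example when $R_i=0$: the second round is then best played truthfully, and the utility is continuous in $(a_1,b_1)$ and tends to $-\infty$ as $a_1+b_1\to\infty$. \qed

\end{document}
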